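# The Least Inventory for a Given Amount of Process Flexibility in Large Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchi-Levi, Wang and Wei computed the inventory that a K-chain needs to withstand plant disruptions and worst-case demand. We ask how far this inventory can be reduced when the KN links among N identical plants and N identical products may be placed arbitrarily. We determine the minimum, including its leading constant, when K grows, K = o(N), and both a product's lowest demand and the net aggregate shortfall per product are O(1/K). The result covers the Central Limit Theorem uncertainty sets of symmetric unimodal demand.

In this regime, whenever the minimum exceeds that of full flexibility at leading order, every asymptotically optimal solution splits the products into two classes. One class holds almost all the inventory, and the other has more sources per product. For the uncertainty set of uniform demand on [0, 2], with a fixed shortage allowance and K = o(√N), the minimum is asymptotic to (3/4) ln(3/2)·N/K. Every regular design needs asymptotically at least 26% more. For large N and inventory targets approaching that of full flexibility, regular designs need asymptotically at least four times as many links as the best design.

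**Keywords:** process flexibility, risk mitigation inventory, robust optimization, push and pull, lower bounds

## 1 Introduction

A manufacturer can prepare for the loss of a plant or a swing in demand by stocking finished goods, or by qualifying its plants to make more products. Simchi-Levi, Wang and Wei (2015, 2018), henceforth SWW, introduced a robust optimization model that combines the two measures. They take the flexibility design as given and solve the inventory problem for K-chains.

We let the firm choose the design as well, and ask two questions. Given a budget of links, (i) what is the least inventory that any design can achieve, and (ii) how must links and inventory be divided among products to achieve it?

### 1.1 Even and Segmented Strategies

When products are identical, it is natural to treat them alike. A K-chain gives every product K sources, and SWW show that equal inventory is then optimal. We call a strategy *even* if it stocks all products equally, or if it gives no product more than K sources. This includes every K-regular design, with any inventory allocation.

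A *segmented* strategy has two classes of products. *Push* products have inventory and few sources. *Pull* products have many sources and almost no inventory. SWW use the push and pull distinction to explain a numerical observation about products with different demand variabilities. We show that the distinction can arise when the products do not differ at all.

### 1.2 Overview and Summary of Results

Our results concern large balanced systems with unit mean demands and a fixed number of disrupted plants. If demand is bounded away from zero, a bounded number of links per plant already matches full flexibility (§2.3). We therefore study the regime in which the lowest demand is O(1/K), with K → ∞ and K = o(N). Assumptions 1 and 2 give the precise conditions.

**Total Inventory Levels.** In §4.1, we show that the least inventory over all designs with at most KN links is (J + o(1))N/K, and we give J explicitly. We also find the constant for even strategies. It is strictly larger than J unless it already equals the constant for full flexibility. The K-chain needs at least (1 − o(1))N units.

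**Inventory Allocation Strategy.** In §4.2, we show that segmentation is necessary whenever J exceeds the constant for full flexibility. All asymptotically optimal solutions then have the same two classes, with the same limiting sizes and shares of links.

**Number of Links.** In §4.3, we let demand fall to zero and count the links needed to come within a factor 1 + η of the inventory of full flexibility. For the uncertainty set of SWW, as N → ∞ and then η → 0, segmentation needs one quarter as many links as the best even strategy.

### 1.3 Related Literature

Sparse flexibility designs go back to Jordan and Graves (1995). Chou et al. (2011) showed that expanders with O(N/η) links obtain a fraction 1 − η of the sales of full flexibility for every bounded demand realization. The use of expanders is theirs, and their result makes the order N/K unsurprising. Our contributions are the sharp constant over all designs and the structure of the solutions that attain it. Simchi-Levi and Wei (2015) and Mehmanchi et al. (2021) compare designs in the worst case through covering indices, without inventory decisions.

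For random demand, Chen et al. (2015, 2019) found the optimal order of the number of links. The closest sharp result is that of Li et al. (2026), who prove that random regular designs attain the optimal leading constant for expected sales. Their model has no inventory. In our worst-case setting, too, even sourcing loses nothing at leading order when no inventory is held. It is the joint choice of links and inventory that makes regularity suboptimal.

Freund et al. (2024) show that concentrating flexibility on one side of a random matching market can beat dividing it between the sides. Our asymmetry arises within one side. Finally, our lower bound samples plants at random and keeps products adjacent to none of them. This device is standard in the study of bipartite independent sets (e.g., Axenovich et al. 2021).

## 2 Model

There are N plants and N products. A design \(\mathcal F\) is a set of plant–product links. For a set A of products, P(A) is the set of plants linked to A, and deg(j) = |P({j})|. Product j has inventory \(s_j\ge0\), and \(s(A)=\sum_{j\in A}s_j\). We call \((\mathcal F,s)\) a *plan*.

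### 2.1 Shortage Function

Given capacities c and demands d, the firm schedules production to minimize lost sales. By max-flow min-cut duality (SWW 2015, Lemma 2), the resulting shortage is

\[
\Pi(\mathcal F,s,c,d)=\max_A\Big\{\sum_{j\in A}(d_j-s_j)-\sum_{i\in P(A)}c_i\Big\}.
\]

### 2.2 Robust Optimization Model for Design and Inventory

Each plant has unit capacity, and at most r plants are disrupted to zero capacity. Demand lies in the uncertainty set of SWW,

\[
\mathcal U_d=\Big\{d:\ \sum_j d_j\le N+\gamma,\ \ \sum_j|d_j-1|\le\beta,\ \ |d_j-1|\le\alpha\ \ \forall j\Big\},
\]

where \(0<\alpha\le1\) and \(0\le\gamma\le\beta\). A plan is *feasible* if its shortage never exceeds the allowance \(\delta\ge0\).

Let \(I^*(K)\) be the least total inventory of a feasible plan with at most KN links. Let \(I_{\rm even}(K)\) be the same minimum over even plans, and let \(I_{\rm full}\) be the minimum under full flexibility.

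Put

\[
m=\frac{\beta-\gamma}{2\alpha},\qquad g=\gamma+r-\delta .
\]

Thus g is the aggregate shortfall net of the allowance. The largest total demand of t products is

\[
D(t)=t+\min\{\alpha t,\ \gamma+\alpha m,\ \gamma+\alpha(N-t)\}. \tag{1}
\]

Each of the three bounds follows from the definition of \(\mathcal U_d\). If e is their minimum, it is attained by spreading an increase e over the t products and a decrease \((e-\gamma)^+\) over the others. Hence a plan is feasible if and only if

\[
s(A)\ \ge\ D(|A|)-(|P(A)|-r)^+-\delta\qquad\text{for all }A. \tag{2}
\]

### 2.3 Choice of Uncertainty Sets

All parameters other than r may depend on N.

**Assumption 1.** As \(N\to\infty\), we have \(\gamma=o(N)\) and \(m/N\to\varepsilon\in(0,1/4]\).

For i.i.d. demands, the Central Limit Theorem rule of SWW gives \(\gamma=O(\sqrt N)\) and \(\varepsilon=\mathbb E|d_j-1|/(2\alpha)\). Assumption 1 therefore holds for every nondegenerate symmetric unimodal distribution on \([1-\alpha,1+\alpha]\). The uniform distribution, which is their running example, has \(\varepsilon=1/4\).

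A standard expander argument settles the case of demand bounded away from zero.

**Proposition 1.** *Under Assumption 1 with \(\alpha<1\) fixed, there is a constant \(K_0(\alpha,r)\) such that \(I^*(K_0)=I_{\rm full}=g^+\) for all large N.*

A trade-off at large K thus requires \(\alpha\) to be close to 1.

**Assumption 2.** \(K\to\infty\), \(K=o(N)\), \(K(1-\alpha)\to\theta\in[0,\infty)\), and \(Kg/N\to\omega\in\mathbb R\).

Here K may grow arbitrarily slowly. We write

\[
\rho=1-\varepsilon,\qquad L=\ln(1/\rho),\qquad \kappa=\omega-\varepsilon\theta .
\]

## 3 Reduction to a Limit Problem

The critical scenarios have a simple form. A set of about xN/K plants is nearly idled because all of its products drop to their lowest demand, and that demand moves to other products. A product with yK sources escapes a random such set with probability about \(e^{-xy}\). Further products may drop as well, up to a total fraction \(\varepsilon\).

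**Definition 1.** A *profile* is a pair (Y, S) of nonnegative random variables with \(\mathbb EY\le1\) and \(\mathbb ES<\infty\). A *test* is a number \(x\ge0\) together with a measurable function b of (Y, S) such that

\[
1-e^{-xY}\le b\le1,\qquad \mathbb Eb\le\varepsilon .
\]

The profile is *admissible* if every test satisfies

\[
\mathbb E[(1-b)S]+\theta\,\mathbb Eb\ \ge\ x+\omega. \tag{3}
\]

The profile of a plan is the law of \((\deg(j)/K,\ Ks_j)\) for a uniformly random product j.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) The profiles of feasible plans with at most KN links and O(N/K) inventory are tight. Every subsequential weak limit is admissible, and its mean \(\mathbb ES\) is at most the lower limit of \((K/N)\sum_js_j\) along that subsequence.*

*(b) For every admissible profile with finite support and every \(\eta>0\), there are feasible plans with at most KN links and inventory \((\mathbb ES+\eta+o(1))N/K\). If Y = 1 and S is constant, these plans can have equal inventories and at most K sources per product.*

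All proofs are in the Appendix.

## 4 Analysis for Optimal Designs

### 4.1 Total Inventory Required by the Best Design

We begin with three benchmarks.

**Proposition 2.** *Under Assumptions 1 and 2,*

\[
\frac KN I_{\rm full}\to J_{\rm full}:=\max\Big\{0,\omega,\frac\kappa\rho\Big\},\qquad
\frac KN I_{\rm even}(K)\to J_{\rm even}:=\max\Big\{0,\omega,\frac{\kappa+L}\rho\Big\}.
\]

*The K-chain needs at least (1 − o(1))N units of inventory.*

To describe the optimum, let \(h(t)=1-1/\max\{t,1\}\). For \(q\in[0,1]\) and \(\tau\ge1\), let \(\lambda>1\) be the unique solution of

\[
(1-q)h(\lambda)+q\,h(\lambda-\tau)=\varepsilon .
\]

Define

\[
\begin{gathered}
b_0=h(\lambda),\qquad b_1=h(\lambda-\tau),\qquad \bar x=-(1-q)\ln(1-b_0)-q\ln(1-b_1),\\
y_i=-\ln(1-b_i)/\bar x,\qquad V(q,\tau)=\bar x+q\tau b_1 .
\end{gathered}\tag{4}
\]

We will see that q is the fraction of push products, and that pull and push products have about \(y_0K\) and \(y_1K\) sources. Note that \(b_1\le\varepsilon\le b_0\), and that \(\bar x\ge L\) by Jensen's inequality.

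**Lemma 2.** *Let \(\kappa>0\) and \(\tau_0=\max\{1,\kappa/\rho\}\). The function \(G(\tau)=V(\varepsilon+\kappa/\tau,\tau)\) is strictly decreasing on \([\tau_0,\infty)\), and \(G(\tau)=\varepsilon\tau\) has a unique solution \(\tau^*>\tau_0\).*

**Definition 2.** If \(\kappa>0\), let \(q^*=\varepsilon+\kappa/\tau^*\) and

\[
J=\kappa+\varepsilon\max\{\tau^*,\theta\}.
\]

If \(\kappa\le0\), let \(\tau^*=1\), and let \(q^*\) be the least \(q\in[0,\varepsilon]\) with \(k(q)\le-\kappa\), where

\[
k(q)=\max\Big\{(1-q)\ln\frac{1-q}{\rho},\ \theta(\varepsilon-q)\Big\}.
\]

In this case let

\[
J=\max\Big\{0,\ \omega,\ \kappa+(1-q^*)\ln\frac{1-q^*}{\rho-q^*}\Big\}.
\]

The following is our main result.

**Proposition 3.** *Under Assumptions 1 and 2,*

\[
I^*(K)=(J+o(1))\,\frac NK .
\]

**Example.** Take the uncertainty set that SWW derive for uniform demand on [0, 2]:

\[
\alpha=1,\qquad \gamma=2\sqrt{N/3},\qquad \beta=N/2+\sqrt{N/3}.
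\]

Let r = 1, fix \(\delta\), and let \(K\to\infty\) with \(K=o(\sqrt N)\). Then \(\kappa=\theta=0\) and \(q^*=\varepsilon=1/4\), so

\[
I^*(K)\sim\frac34\ln\frac32\cdot\frac NK\approx0.304\,\frac NK,\qquad
I_{\rm even}(K)\sim\frac43\ln\frac43\cdot\frac NK\approx0.384\,\frac NK .
\]

### 4.2 Inventory Allocation Strategy

We next show that the optimum can be reached only by segmentation.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold and \(J>J_{\rm full}\). Let \(y_0,y_1\) be given by (4) at \((q^*,\tau^*)\). Then \(0<q^*<1\), \(y_0>1>y_1\), and \(J<J_{\rm even}\).*

*Consider any feasible plans with at most KN links and inventory (J + o(1))N/K, and let \(H=\{j:s_j\ge1/(2K)\}\). Then*

1. *\(|H|/N\to q^*\);*
2. *the products outside H hold o(N/K) inventory in total;*
3. *\(\sum_{j\notin H}|\deg(j)-y_0K|+\sum_{j\in H}|\deg(j)-y_1K|=o(KN)\).*

*If \(\kappa\le0\), then \(y_1=0\).*

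In the Example, one quarter of the products must hold almost all the inventory, and the other three quarters must receive almost all the links.

The intuition is as follows. A scenario that idles a set of plants must remove the demand of their products, so it also strands the inventory of those products. A product with many sources is affected by many such scenarios and is a poor place for stock. Stock is safer on products with few sources. However, the push class cannot be too small, because a scenario could then strand all of its stock directly.

### 4.3 Links Required to Approach Full Flexibility

Let \(K^*(\eta)\) be the infimum of those K for which \(I^*(K)\le(1+\eta)I_{\rm full}\). Define \(K_{\rm even}(\eta)\) likewise.

**Proposition 5.** *Suppose Assumption 1 holds, \(\alpha=1\) and \(g\to\infty\). For each fixed \(\eta>0\),*

\[
K_{\rm even}(\eta)\sim\frac L\eta\cdot\frac Ng .
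\]

*For every \(\zeta>0\), all sufficiently small \(\eta>0\), and then all sufficiently large N,*

\[
\varepsilon\,\frac L\eta\cdot\frac Ng\ \le\ K^*(\eta)\ \le\ (1+\zeta)\,\varepsilon\,\frac L\eta\cdot\frac Ng .
\]

In this limit, even strategies need \(1/\varepsilon\ge4\) times as many links as the optimum. For the uncertainty set of the Example, the two requirements are about \(0.249\sqrt N/\eta\) and \(0.062\sqrt N/\eta\) links per plant.

## 5 Numerical Examples

Table 1 evaluates the formulas for \(\varepsilon=1/4\) and \(\theta=0\). In the last row, the pull class consists of about 8% of the products, each with more than five times the average number of sources.

**Table 1: Limiting Inventory, in Units of N/K**

| \(\kappa\) | Push fraction \(q^*\) | \(y_0\) | \(y_1\) | \(J_{\rm full}\) | \(J\) | \(J_{\rm even}\) |
|---|---|---|---|---|---|---|
| −0.135 | 0.125 | 1.14 | 0 | 0 | 0.16 | 0.20 |
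| 0 | 0.250 | 1.33 | 0 | 0 | 0.30 | 0.38 |
| 0.347 | 0.500 | 2.00 | 0 | 0.46 | 0.69 | 0.85 |
| 3.618 | 0.923 | 5.38 | 0.63 | 4.82 | 4.96 | 5.21 |

## 6 Conclusion

Under Assumptions 1 and 2, we have determined how far the inventory levels of SWW can be improved by redesigning the network. As long as the link budget keeps inventory above the level of full flexibility at leading order, the best solutions must divide identical products into push and pull classes.

The results are asymptotic and concern the worst-case model. They do not identify the best design for small K, for \(\varepsilon>1/4\), or under an expected-shortage constraint.

## Appendix A: Theoretical Proofs

### A.1 Proof of Proposition 1

We use a standard fact about random expanders.

**Lemma 3.** *For \(C\ge1\) and \(\zeta\in(0,1)\) there is \(\Delta\) such that, for every N, some design has at most \(\Delta\) sources per product and satisfies \(|P(A)|\ge\min\{C|A|,(1-\zeta)N\}\) for all A.*

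*Proof.* Let each product draw \(\Delta\) plants independently and uniformly. For \(t\ge1\), put \(\nu=\min\{Ct/N,1-\zeta\}\). The probability that some t products have fewer than \(\nu N\) sources is at most

\[
\binom Nt\binom N{\lfloor\nu N\rfloor}\nu^{\Delta t}
\le\Big(\frac{eC}\nu\Big)^t\Big(\frac e\nu\Big)^{Ct}\nu^{\Delta t}.
\]

Since \(\nu\le1-\zeta\), this is at most \(4^{-t}\) for \(\Delta\) large in terms of C and \(\zeta\). The sum over t is less than 1. ∎

*Proof of Proposition 1.* Applying (2) to the set of all products shows that every feasible plan holds at least \(g^+\).

Let \(\ell=1-\alpha\), and apply Lemma 3 with \(C=\max\{r+2,2/\ell\}\) and \(\zeta=\ell/4\). Take the union of that design and a copy with the roles of plants and products exchanged. It has at most \(2\Delta N\) links. Set \(s_j=g^+/N\), which is at most \(\ell/2\) for large N.

If \(1\le|A|\le N/2\), then for large N,

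\[
D(|A|)+r\le(2-\ell)|A|+r\le\min\{C|A|,(1-\zeta)N\}\le|P(A)|,
\]

so (2) holds.

If \(z=N-|A|<N/2\), let B be the set of plants outside P(A). These plants make at most z products, so \(|B|\le z/C\le\ell z/2\). By (1), the right side of (2) is at most

\[
g-\ell z+|B|\le g^+(1-z/N)=s(A).\qquad ∎
\]

### A.2 Proof of Lemma 1

*Part (a).* Both coordinates are nonnegative with bounded means. This gives tightness, and lower semicontinuity gives the bounds on \(\mathbb EY\) and \(\mathbb ES\).

Fix a convergent subsequence and a test (x, b) for its limit. Write \(1-b=f(Y,S)e^{-xY}\) with \(0\le f\le1\). First suppose that \(\mathbb Eb<\varepsilon\) and that f is continuous with compact support. Put \(Y_j=\deg(j)/K\) and \(S_j=Ks_j\).

At most \(\sqrt{KN}=o(N)\) plants have more than \(\sqrt{KN}\) links. Place each of the other plants in a set B independently with probability \(1-e^{-x/K}\). Then \(K|B|/N\to x\) in probability.

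Product j has no source in B with some probability \(\pi_j\ge e^{-xY_j}\). Toss an independent coin for j with success probability \(f(Y_j,S_j)e^{-xY_j}/\pi_j\). Let A consist of the products that have no source in B and whose coin succeeds. By weak convergence,

\[
\mathbb E|A|/N\to1-\mathbb Eb,\qquad (K/N)\,\mathbb E\,s(A)\to\mathbb E[(1-b)S]. \tag{5}
\]

Changing one plant's membership in B changes |A| by at most that plant's degree. Changing one coin changes it by at most 1. The Efron–Stein inequality therefore gives

\[
\operatorname{Var}|A|\le\frac xK\cdot\sqrt{KN}\cdot KN+N=o(N^2).
\]

Thus \(z=N-|A|\) satisfies \(z/N\to\mathbb Eb\) in probability. With probability tending to one, \(z\le m\) and \(D(|A|)=N+\gamma-(1-\alpha)z\). Since \(|P(A)|\le N-|B|\), inequality (2) then gives

\[
s(A)\ge g+|B|-(1-\alpha)z .
\]

After multiplication by K/N, the right side tends in probability to \(\omega+x-\theta\mathbb Eb\). Since \(s(A)\ge0\) always, (5) implies (3).

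For a general f with \(\mathbb Eb<\varepsilon\), approximate f in \(L^1((1+S)\,d\mathbb P)\) by continuous, compactly supported functions with values in [0, 1].

If \(\mathbb Eb=\varepsilon\), replace (x, f) by \(((1-\eta)x,\ \eta+(1-\eta)f)\). This strictly decreases b wherever b > 0, so the previous case applies. Let \(\eta\to0\) and use dominated convergence.

*Part (b).* Every admissible profile satisfies

\[
\mathbb P(Y=0)<\rho. \tag{6}
\]

Otherwise \((x,\mathbf 1_{Y>0})\) would be a test for every x, contradicting (3). We can therefore fix X with \(\mathbb Ee^{-XY}<\rho\).

*Construction.* Let the profile take the value \((Y^i,S^i)\) with probability \(p_i>0\). Assign \(\lfloor p_iN\rfloor\) products to class i, and assign the remainder to a class with the smallest \(Y^i\). Give each product of class i the inventory \((S^i+\eta)/K\).

Start from the design of Lemma 3 with C = r + 2, where \(\zeta=\zeta_N\) tends to zero so slowly that \(\Delta=o(K)\). Each product of class i then draws \(\lfloor(K-\Delta)Y^i\rfloor\) further plants, independently and uniformly. There are at most KN links. If Y = 1, each product has at most K sources.

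Let B be a set of at most XN/K plants. A product of class i draws no plant of B with probability at most \(e^{-Y^iK|B|/N}+o(1)\), uniformly in B. By Hoeffding's inequality, the number of such products exceeds its mean by \(NK^{-1/4}\) with probability at most \(e^{-2N/\sqrt K}\). There are only \(e^{O(N\ln K/K)}\) sets B. So for large N we may fix the draws such that, uniformly over these B and all i,

\[
\#\{j\text{ in class }i\text{ with no source in }B\}\le\big(p_ie^{-Y^iK|B|/N}+o(1)\big)N. \tag{7}
\]

*Feasibility.* Suppose some set A violates (2) for infinitely many N. Such a set is nonempty. Pass to a subsequence along which the fraction of class i lying in A converges to some \(a_i\), and put \(a=\sum_ip_ia_i\).

If \(a<\rho\), then (1) gives both

\[
D(|A|)+r\le(r+2)|A|\quad\text{and}\quad D(|A|)+r\le(a+\varepsilon+o(1))N\le(1-\zeta_N)N .
\]

Hence \(|P(A)|\ge D(|A|)+r\), and (2) holds.

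If \(a\ge\rho\), let B be the set of plants outside P(A). Then \(|B|\le XN/K\) for large N. Otherwise (7), applied to \(\lfloor XN/K\rfloor\) plants of B, would give \(a\le\mathbb Ee^{-XY}<\rho\).

Pass to a further subsequence with \(K|B|/N\to x\). By (7), \(a_i\le e^{-xY^i}\), so setting \(b=1-a_i\) on class i gives a test. By (1), K/N times the right side of (2) is at most

\[
\omega+x-\theta\mathbb Eb+o(1)\le\mathbb E[(1-b)S]+o(1).
\]

But \((K/N)s(A)\to\mathbb E[(1-b)S]+\eta a\). Again (2) holds for large N, a contradiction. ∎

### A.3 Proof of Proposition 2

*Full flexibility.* By symmetry and (2),

\[
I_{\rm full}=N\max_{0\le z<N}\Big(\frac{D(N-z)-N+r-\delta}{N-z}\Big)^+ .
\]

For \(z\le m\), the ratio equals \((g-(1-\alpha)z)/(N-z)\), which is monotone in z. At z = 0 and \(z=\lfloor m\rfloor\), K times the ratio tends to \(\omega\) and \(\kappa/\rho\), respectively.

For z > m, put \(g'=g-(1-\alpha)m=o(N)\). The ratio is at most \((g'-(z-m))/(N-z)\le g'/(N-m)\), so these terms do not increase the limit.

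*Even plans.* Let (Y, S) be a limit profile of even plans. After passing to a subsequence, either S is constant or \(Y\le1\). The test (0, 0) gives \(\mathbb ES\ge\omega\).

If \(Y\le1\), the test \((L,\varepsilon)\) gives \(\rho\,\mathbb ES\ge\kappa+L\). If S is constant, use (6) to choose x with \(\mathbb Ee^{-xY}=\rho\). Jensen's inequality gives \(x\ge L\), and the test \((x,1-e^{-xY})\) yields the same bound.

Conversely, take Y = 1 and \(S=J_{\rm even}\). A test with \(\mathbb Eb=z\) has \(x\le-\ln(1-z)\). The concave function

\[
(1-z)J_{\rm even}+\theta z+\ln(1-z)
\]

is at least \(\omega\) at z = 0 and at \(z=\varepsilon\). The profile is therefore admissible, and Lemma 1 gives the limit.

*The K-chain.* Let \(t=\lfloor m\rfloor\). For t cyclically consecutive products, (1) and (2) give \(s(A)\ge\alpha t-K-\delta=(1-o(1))t\). Summing over the N such sets proves the claim. ∎

### A.4 Proof of Lemma 2

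Define

\[
\psi(t)=\max_{0\le b<1}\{tb+\ln(1-b)\}.
\]

The unique maximizer is b = h(t). Thus \(\psi(t)=0\) for \(t\le1\), \(\psi(t)=t-1-\ln t\) for \(t\ge1\), and \(\psi'=h\). It follows from (4) that

\[
V(q,\tau)=\max_{\lambda}\{\varepsilon\lambda-(1-q)\psi(\lambda)-q\psi(\lambda-\tau)\}. \tag{8}
\]

The unique maximizer is the \(\lambda\) used in (4), and \(1<\lambda\le\tau+1/\rho\) because \(b_1\le\varepsilon\).

With \(q=\varepsilon+\kappa/\tau\), the envelope theorem gives

\[
G'(\tau)=qb_1-(q-\varepsilon)\bar b,\qquad \bar b=\frac1\tau\int_{\lambda-\tau}^{\lambda}h(t)\,dt>0 .
\]

If \(b_1=0\), this is negative. If \(b_1>0\), then \(\lambda>\tau+1\ge2\), so \(b_0>1/2\). Moreover, h is concave on \([\lambda-\tau,\lambda]\), so \(\bar b\ge(b_0+b_1)/2\). Using \(q(b_0-b_1)=b_0-\varepsilon\), we obtain

\[
-2G'(\tau)\ge q(b_0-b_1)-\varepsilon(b_0+b_1)=\rho b_0-\varepsilon(1+b_1)\ge\frac38-\frac5{16}>0 .
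\]

It remains to check that \(G(\tau_0)>\varepsilon\tau_0\). If \(\tau_0=1\), then \(G(\tau_0)\ge\bar x\ge L>\varepsilon\). If \(\tau_0=\kappa/\rho\), then q = 1 and \(G(\tau_0)=L+\varepsilon\tau_0\). ∎

### A.5 Proof of Proposition 3

By Lemma 1, it suffices to show that every admissible profile has \(\mathbb ES\ge J\), and that one with finite support attains J. The first of two lemmas bounds inventory that is spread over many products. The second shows that it must be so spread.

**Lemma 4.** *Let (Y, S) be admissible, and suppose \(\mathbb E\min\{S,\tau\}\ge q\tau\), where \(q\in[0,1]\) and \(\tau\ge1\). Then*

\[
\mathbb ES\ge\kappa+V(q,\tau).
\]

*If equality holds, then \((Y,S)=(y_0,0)\) with probability 1 − q, and \(Y=y_1\), \(S\ge\tau\) with probability q.*

*Proof.* By (6), there is x > 0 with \(\mathbb Ee^{-xY}=\rho\). Apply (3) with \(b=1-e^{-xY}\), and take \(\lambda\) from (4). Since \(x\ge\mathbb E[xY]=-\mathbb E\ln(1-b)\),

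\[
\begin{aligned}
\mathbb ES&\ge\kappa+x+\mathbb E[bS]\\
&\ge\kappa+\varepsilon\lambda-\mathbb E[(\lambda-S)b+\ln(1-b)]\\
&\ge\kappa+\varepsilon\lambda-\mathbb E\,\psi(\lambda-S).
\end{aligned}\tag{9}
\]

Since \(\psi\) is convex and nondecreasing,

\[
\psi(\lambda-S)\le\psi(\lambda)-\frac{\min\{S,\tau\}}\tau\big(\psi(\lambda)-\psi(\lambda-\tau)\big). \tag{10}
\]

Taking expectations and using (8) proves the bound.

Suppose equality holds. Because \(\lambda>1\), the function \(\psi\) is strictly convex near \(\lambda\), and \(\psi(\lambda)>\psi(\lambda-\tau)\). Thus (10) is strict when \(0<S<\tau\), and we must have \(\mathbb P(S=0)=1-q\) and \(\mathbb P(S\ge\tau)=q\).

On \(\{S\ge\tau\}\), equality in (10) gives \(\psi(\lambda-S)=\psi(\lambda-\tau)\), and hence \(h(\lambda-S)=b_1\). Equality in (9) gives \(\mathbb EY=1\) and \(b=h(\lambda-S)\). Therefore xY equals \(-\ln(1-b_0)\) and \(-\ln(1-b_1)\) on the two classes, and \(x=\bar x\). ∎

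**Lemma 5.** *Let (Y, S) be admissible.*

*(a) If \(\kappa\le0\), then \(\mathbb E\min\{S,1\}\ge q^*\).*

*(b) If \(\kappa>0\), then \(\mathbb E\min\{S,\tau\}\ge\kappa+\varepsilon\tau\) for some \(\tau\ge\tau_0\).*

*Proof.* Let \(p=\mathbb P(S>1)\). We claim that

\[
p\le\varepsilon\quad\Longrightarrow\quad\mathbb E[S;S\le1]\ge\kappa+k(p). \tag{11}
\]

The test \((0,\mathbf 1_{S>1})\) gives the lower bound \(\kappa+\theta(\varepsilon-p)\). Next, take \(x=(1-p)\ln((1-p)/\rho)\). By Jensen's inequality,

\[
\mathbb E[e^{-xY};S\le1]\ge(1-p)e^{-x/(1-p)}=\rho .
\]

So for some \(c\in(0,1]\), the function \(b=1-ce^{-xY}\mathbf 1_{S\le1}\) has mean \(\varepsilon\). The test (x, b) gives the lower bound \(\kappa+x\). This proves (11).

The first function in the definition of k has slope at most −1 on \([0,\varepsilon]\) and vanishes at \(\varepsilon\). If \(\theta\le1\), it dominates the second. If \(\theta>1\), both have slope at most −1. In either case,

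\[
k(p)-k(q)\ge q-p\qquad(0\le p\le q\le\varepsilon). \tag{12}
\]

(a) The claim is immediate if \(p\ge q^*\). Otherwise \(q^*>0\), so \(k(q^*)=-\kappa\). By (11) and (12),

\[
\mathbb E\min\{S,1\}\ge p+k(p)-k(q^*)\ge q^* .
\]

(b) If \(p\le\varepsilon\), then (11) and (12) with \(q=\varepsilon\) give the inequality for \(\tau=1\). Otherwise, choose \(\tau\ge1\) with \(\mathbb P(S>\tau)\le\varepsilon\le\mathbb P(S\ge\tau)\). Choose b with \(\mathbf 1_{S>\tau}\le b\le\mathbf 1_{S\ge\tau}\) and \(\mathbb Eb=\varepsilon\). The test (0, b) gives

\[
\mathbb E\min\{S,\tau\}=\mathbb E[(1-b)S]+\varepsilon\tau\ge\kappa+\varepsilon\tau .
\]

In both cases the inequality forces \(\tau\ge\kappa+\varepsilon\tau\), so \(\tau\ge\tau_0\). ∎

*Lower bound.* Every admissible profile has \(\mathbb ES\ge\max\{0,\omega\}\).

Let \(\kappa\le0\). For \(q\le\varepsilon\) and \(\tau=1\), the quantities in (4) are

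\[
\lambda=\frac{1-q}{\rho-q}\le\frac32,\qquad b_1=0,\qquad V(q,1)=(1-q)\ln\frac{1-q}{\rho-q}. \tag{13}
\]

Lemmas 4 and 5(a) now give \(\mathbb ES\ge J\).

Let \(\kappa>0\). With \(\tau\) from Lemma 5(b), Lemmas 4 and 2 give

\[
\mathbb ES\ge\kappa+\max\{\varepsilon\tau,G(\tau)\}\ge\kappa+\varepsilon\tau^*, \tag{14}
\]

and the second inequality is strict unless \(\tau=\tau^*\). Since \(\omega=\kappa+\varepsilon\theta\), we have \(\mathbb ES\ge J\).

*Construction for \(\kappa\le0\).* Put \(q=q^*\) and choose \(\tau\ge0\) with \(q\tau=J\). This is possible because q = 0 implies \(\omega\le0\) and \(\kappa+L\le0\), and hence J = 0. Let (Y, S) equal (1/(1 − q), 0) with probability 1 − q and \((0,\tau)\) with probability q.

For a test (x, b), let z and w be the contributions of these two classes to \(\mathbb Eb\). Then \(z,w\ge0\), \(w\le q\), \(z+w\le\varepsilon\), and

\[
x\le X(z):=(1-q)\ln\frac{1-q}{1-q-z}.
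\]

It suffices to show that the concave function \(\tau(q-w)+\theta(z+w)-X(z)\) is at least \(\omega\) on this polygon. Its values at the vertices \((0,0)\), \((0,q)\), \((\varepsilon-q,q)\) and \((\varepsilon,0)\) are

\[
J,\qquad\theta q,\qquad\theta\varepsilon-X(\varepsilon-q),\qquad J+\theta\varepsilon-X(\varepsilon).
\]

The first and last are at least \(\omega\) by the definition of J. The middle two are at least \(\omega\) because \(k(q)\le-\kappa\).

*Construction for \(\kappa>0\).* Put \(\tau=\max\{\tau^*,\theta\}\) and \(q=\varepsilon+\kappa/\tau<1\), and take the quantities in (4). Let (Y, S) equal \((y_0,0)\) with probability 1 − q and \((y_1,\tau)\) with probability q. Then \(\mathbb EY=1\) and \(\mathbb ES=J\). Since \(\mathbb Ee^{-\bar xY}=\rho\), every test has \(x\le\bar x\).

With z and w as before,

\[
\begin{aligned}
\mathbb E[(1-b)S]+\theta\mathbb Eb-\omega-x
&=\tau z+(\tau-\theta)(\varepsilon-z-w)-x\\
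&\ge\tau(1-q)(1-e^{-xy_0})-x .
\end{aligned}
\]

The last expression is concave in x and vanishes at 0. At \(\bar x\) it equals

\[
\tau(\varepsilon-qb_1)-\bar x=\varepsilon\tau-G(\tau)\ge0 .
\]

The profile is therefore admissible. ∎

### A.6 Proof of Proposition 4

Since \(J>\max\{0,\omega\}\), we have \(J=\kappa+V(q^*,\tau^*)\) and \(q^*>0\). Also \(q^*<1\), because \(q^*\le\varepsilon\) when \(\kappa\le0\) and \(\tau^*>\kappa/\rho\) when \(\kappa>0\). The numbers \(y_0>y_1\) have weighted mean 1. By (13), \(y_1=0\) when \(\kappa\le0\).

Let (Y, S) be admissible with \(\mathbb ES=J\). By Lemma 5, and by (14) when \(\kappa>0\), Lemma 4 applies with \((q^*,\tau^*)\) and holds with equality. The profile therefore has the two classes described there. The admissible constant profile \((1,J_{\rm even})\) does not, so \(J<J_{\rm even}\).

By Lemma 1(a) and the lower bound in A.5, every limit profile of the given plans has these two classes. In particular, it has no mass on 0 < S < 1. Weak convergence applied to \(\mathbf 1_{S\ge1/2}\) and \(S\mathbf 1_{S<1/2}\) gives statements 1 and 2.

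Let \(\Phi=y_0\mathbf 1_{S<1/2}+y_1\mathbf 1_{S\ge1/2}\). Under the profiles of the plans, \(\mathbb E\Phi\to1\), \(\mathbb E(\Phi-Y)^+\to0\) and \(\mathbb EY\le1\). Hence

\[
\mathbb E|Y-\Phi|=2\,\mathbb E(\Phi-Y)^++\mathbb EY-\mathbb E\Phi\to0,
\]

which is statement 3. ∎

### A.7 Proof of Proposition 5

For fixed \(\kappa>0\), the budget \(K=\kappa N/g\) satisfies Assumption 2 with \(\theta=0\) and \(\omega=\kappa\). Then \(J_{\rm full}=\kappa/\rho\) and \(J_{\rm even}/J_{\rm full}=1+L/\kappa\). Since \(I_{\rm even}\) is nonincreasing in K, the first claim follows.

For the second, put \(\tau=\tau^*\) and \(\varphi=1-q^*=\rho-\kappa/\tau\). The equation \(G(\tau)=\varepsilon\tau\) reads \(\varphi\tau b_0=\bar x\). Therefore

\[
\frac J{J_{\rm full}}=1+\frac{\varepsilon\varphi\tau}\kappa=1+\frac\varepsilon\kappa\cdot\frac{\bar x}{b_0}. \tag{15}
\]

We always have \(\bar x/b_0>L\). So at \(\kappa=\varepsilon L/\eta\), the ratio (15) exceeds \(1+\eta\). Since \(I^*\) is nonincreasing in K, this gives the lower bound.

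Now let \(\kappa\to\infty\), so that \(\tau\to\infty\). Since \(b_1\le\varepsilon\le b_0\) and \(\lambda\le\tau+1/\rho\),

\[
\varepsilon\varphi\tau\le\bar x\le\varphi\ln(\tau+1/\rho)+L .
\]

Thus \(\varphi=O(1/\tau)\) and \(\bar x\to L\). It follows that \(b_1\to\varepsilon>0\), so \(\lambda>\tau\) eventually and \(b_0\to1\). Hence \(\bar x/b_0\to L\).

For small \(\eta\), the ratio (15) at \(\kappa=(1+\zeta)\varepsilon L/\eta\) is therefore below \(1+\eta\). This gives the upper bound. ∎
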